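# A Short Proof and the Exact Range of Validity of a Hybrid Viscosity Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zhang stated a strong convergence theorem for a viscosity scheme that combines an equilibrium problem, a variational inequality, and infinitely many nonexpansive mappings in a Hilbert space. We show that the theorem is false as printed. We give a short direct proof under the additional assumption that the viscosity weights $\beta_n$ and the step sizes $\delta_n$ satisfy $\beta_n/\delta_n\to0$. One further argument determines exactly which of their parameter sequences give the stated convergence for all problem data.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For $F:C\times C\to\mathbb R$ and $A:C\to H$, the equilibrium problem and the variational inequality have the solution sets

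$$\begin{aligned}\mathrm{EP}(F)&=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\\ \mathrm{VI}(A,C)&=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.\end{aligned}$$

We assume that $A$ is $\alpha$-inverse-strongly monotone for some $\alpha>0$, meaning that $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. We also assume, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Finally, $f:C\to C$ is a contraction with constant $k\in(0,1)$, and $T_1,T_2,\ldots:C\to C$ are nonexpansive. We put

$$\Omega_0=\mathrm{EP}(F)\cap\bigcap_{i\ge1}\mathrm{Fix}(T_i),\qquad \Omega=\Omega_0\cap\mathrm{VI}(A,C),$$

and suppose that $\Omega\ne\emptyset$.

In 2003, Takahashi and Toyoda [1] obtained weak convergence to a fixed point of a nonexpansive mapping that also solves a variational inequality. In 2007, S. Takahashi and W. Takahashi [2] used Moudafi's viscosity method [3] to obtain strong convergence to a fixed point that solves an equilibrium problem. Infinite families can be handled by the $W$-mappings of [4]:

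$$U_{n,n+1}=I,\qquad U_{n,i}=\lambda_iT_iU_{n,i+1}+(1-\lambda_i)I\quad(1\le i\le n),\qquad W_n=U_{n,1}.\tag{1.1}$$

In 2010, Chen and Zhang [5] combined these methods. Starting from $x_1\in C$, their scheme determines $u_n\in C$ and $x_{n+1}$ by

$$\begin{gathered}F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ y_n=\beta_nf(x_n)+(1-\beta_n)x_n,\qquad z_n=P_C(u_n-\delta_nAu_n),\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)W_nz_n.\end{gathered}\tag{1.2}$$

Here $\alpha_n,\beta_n,\lambda_n\in(0,1)$, $r_n,\delta_n>0$, and $P_C$ is the metric projection. Under (A1)–(A4), a point $u_n$ with the required property exists [6]. Our proofs apply to any sequences satisfying (1.2). The hypotheses of [5] can be grouped as follows:

- (C1) $0<\liminf\alpha_n\le\limsup\alpha_n<1$;
- (C2) $\beta_n\to0$ and $\sum\beta_n=\infty$;
- (C3) $\liminf r_n>0$ and $\delta_n\le b<2\alpha$;
- (C4) $\delta_n\to0$, $\sum|r_{n+1}-r_n|<\infty$, and $\sup\lambda_n<1$.

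**Assertion A** (see [5, Theorem 3.1]). *Under* (C1)–(C4), *both $\{x_n\}$ and $\{u_n\}$ converge strongly to the point $x^*=P_\Omega f(x^*)$.*

This assertion is false.

**Example 1.1.** Let $H=\mathbb R$, $C=[0,1]$, $F=0$, $T_i=I$, $Ax=x$, and $f\equiv1$. Then $\Omega=\{0\}$ and $u_n=x_n$. The parameters $\alpha_n=\lambda_n=1/2$, $r_n=1$, and $\beta_n=\delta_n=1/(n+1)$ satisfy (C1)–(C4) with $\alpha=b=1$. The scheme reads

$$x_{n+1}=x_n+\frac{1-2x_n}{2(n+1)}.$$

If $x_1=1/2$, then $x_n=1/2$ for every $n$, whereas $x^*=0$.

The gap in [5] follows formula (3.29) there, where the proof that a weak cluster point lies in $\mathrm{VI}(A,C)$ is replaced by a reference to another paper.

In this paper, we prove the conclusion of Assertion A under (C1)–(C3) and $\beta_n/\delta_n\to0$ (Theorem 3.1). We then show that, under (C1)–(C3), an averaged form of this ratio condition is necessary and sufficient for the conclusion to hold for all data (Theorem 3.2). This covers every choice of parameters for which Assertion A is true. Condition (C4) is never needed.

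The proof of Theorem 3.1 follows one number: the decrease of the squared distance to $x^*$ from $x_n$ to $W_nz_n$. It needs neither Suzuki's lemma, nor the limit mapping $\lim W_n$, nor any comparison of consecutive resolvents or $W$-mappings, all of which are used in [5].

Arguing only along subsequences with small decrease is familiar from Maingé [7] and Aoyama and Kohsaka [8]. The closest works are two preprints of Sulaver on related schemes, which contain the main devices used for Theorem 3.1.

- The first [9] treats $W$-mappings with fixed forward step sizes. Inequality (3.8) below appears in the proof of its Theorem 3.1. For finite families, see also Chancelier [10, Lemma 14].
- The second [11] treats vanishing parameters under ratio conditions, with scalar counterexamples like Example 1.1. Its Lemma 2.2 absorbs the decrease into the scalar recursion, as in (3.5). Its Corollary 3.2 contains the argument by which we identify solutions of the variational inequality.

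Compared with [9, Theorem 4.3], our proof dispenses with the resolvent comparison, the weighted residual bounds, and the division into monotone and nonmonotone cases. Unlike the proofs in [5, 9, 11], it does not need $x_{n+1}-x_n\to0$, even along a subsequence. To our knowledge, Theorem 3.2 is new. Its proof borrows Opial's comparison of two weak cluster points [12], and the use of a countable dense set of reference points, known from stochastic Fejér arguments [13].

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The projection $P_C$ is nonexpansive, and $P_Cx$ is the unique point of $C$ such that

$$\langle x-P_Cx,y-P_Cx\rangle\le0\quad\forall y\in C.\tag{2.1}$$

Hence $\mathrm{VI}(A,C)=\mathrm{Fix}(P_C(I-\delta A))$ for every $\delta>0$. Expanding the square gives

$$\|(I-\delta A)x-(I-\delta A)y\|^2\le\|x-y\|^2-\delta(2\alpha-\delta)\|Ax-Ay\|^2,\tag{2.2}$$

so $P_C(I-\delta A)$ is nonexpansive when $0<\delta\le2\alpha$. If $T:C\to C$ is nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex, and $I-T$ is $\frac12$-inverse-strongly monotone. By (1.1), each $U_{n,i}$ is nonexpansive and fixes every point of $\Omega_0$.

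We need two classical facts, which go back to Minty and Browder.

**Lemma 2.1.** *A point $w\in C$ lies in $\mathrm{EP}(F)$ if and only if $F(y,w)\le0$ for all $y\in C$.*

*Proof.* Necessity follows from (A2). Conversely, for $y\in C$ and $0<t<1$, put $w_t=ty+(1-t)w$. Then

$$0=F(w_t,w_t)\le tF(w_t,y)+(1-t)F(w_t,w)\le tF(w_t,y).$$

Divide by $t$ and apply (A3). □

**Lemma 2.2.** *Let $B:C\to H$ be $\mu$-inverse-strongly monotone. If $v_n\rightharpoonup w$ in $C$ and $Bv_n\to\xi$, then $Bw=\xi$.*

*Proof.* We have $\mu\|Bv_n-Bw\|^2\le\langle Bv_n-Bw,v_n-w\rangle\to0$. □

By Lemma 2.1 and (A4), $\mathrm{EP}(F)$ is closed and convex. Hence so is $\Omega$, and the contraction $P_\Omega f$ has a unique fixed point $x^*$.

## 3. Strong Convergence Theorems

**Theorem 3.1.** *Let $H,C,F,A,f,\{T_i\}$ be as in Section 1, with $\Omega\neq\emptyset$. Suppose that* (C1)–(C3) *hold and that $\beta_n/\delta_n\to0$. Then the sequences $\{x_n\}$ and $\{u_n\}$ in* (1.2) *converge strongly to $x^*=P_\Omega f(x^*)$.*

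*Proof.* Write $p=x^*$, $h=f(p)-p$, and $\gamma_n=(1-k)\alpha_n\beta_n$. Then $\sum\gamma_n=\infty$, and $\langle h,w-p\rangle\le0$ for all $w\in\Omega$.

First, we derive a scalar recursion. By (1.2) and (A2),

$$r_nF(y,u_n)\le\langle y-u_n,u_n-x_n\rangle\quad\forall y\in C.\tag{3.1}$$

For $y=q\in\mathrm{EP}(F)$ the left side is nonnegative, so

$$\|u_n-q\|^2+\|x_n-u_n\|^2\le\|x_n-q\|^2.\tag{3.2}$$

Therefore

$$\|W_nz_n-q\|^2\le\|z_n-q\|^2\le\|u_n-q\|^2\le\|x_n-q\|^2\quad\forall q\in\Omega.\tag{3.3}$$

Since $f$ is a $k$-contraction,

$$\|y_n-p-\beta_nh\|\le(1-(1-k)\beta_n)\|x_n-p\|.\tag{3.4}$$

It follows that $\|x_{n+1}-p\|\le(1-\gamma_n)\|x_n-p\|+\gamma_n\|h\|/(1-k)$. Thus $\{x_n\}$ is bounded, and so are $\{u_n\}$, $\{Au_n\}$, $\{f(x_n)\}$, and $\{y_n\}$. In particular, $y_n-x_n\to0$. Put

$$a_n=\|x_n-p\|^2,\qquad D_n=a_n-\|W_nz_n-p\|^2\ge0.$$

By (3.4), $\|y_n-p\|^2\le(1-(1-k)\beta_n)a_n+2\beta_n\langle h,y_n-p\rangle$. Convexity of the squared norm now gives

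$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_nt_n,\qquad t_n=\frac{2\langle h,y_n-p\rangle}{1-k}-\frac{(1-\alpha_n)D_n}{\gamma_n}.\tag{3.5}$$

Next, we claim that along any sequence of indices $n\to\infty$ on which $x_n\rightharpoonup w$,

$$D_n\to0\ \Longrightarrow\ w\in\Omega_0,\qquad\quad D_n/\delta_n\to0\ \Longrightarrow\ w\in\Omega.\tag{3.6}$$

In both cases $D_n\to0$. The number $D_n$ is the sum of the three gaps in (3.3) for $q=p$, and each gap accounts for one of the three problems.

*The equilibrium problem.* By (3.2), $x_n-u_n\to0$, so $u_n\rightharpoonup w$. By (A4), $F(y,\cdot)$ is weakly lower semicontinuous. Hence (3.1) and $\liminf r_n>0$ give $F(y,w)\le0$ for all $y\in C$, and $w\in\mathrm{EP}(F)$ by Lemma 2.1.

*The variational inequality.* Put $v_n=u_n-\delta_n(Au_n-Ap)$. Since $z_n=P_C(v_n-\delta_nAp)$, (2.1) gives $\langle v_n-z_n,z_n-p\rangle\ge\delta_n\langle Ap,z_n-p\rangle$. Expanding $\|(v_n-z_n)+(z_n-p)\|^2$ and bounding it above by (2.2), we obtain

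$$D_n\ge\delta_n(2\alpha-b)\|Au_n-Ap\|^2+\|v_n-z_n\|^2+2\delta_n\langle Ap,z_n-p\rangle.\tag{3.7}$$

All three terms are nonnegative. As $\delta_n\le b$, the first two give $u_n-v_n\to0$ and $v_n-z_n\to0$, so $z_n\rightharpoonup w$. If $D_n/\delta_n\to0$, then also $Au_n\to Ap$ and $\langle Ap,w-p\rangle=0$. In that case $Aw=Ap$ by Lemma 2.2, and $\langle Aw,y-w\rangle=\langle Ap,y-p\rangle\ge0$ for all $y\in C$.

*The fixed points.* Put $e_{n,i}=T_iU_{n,i+1}z_n-z_n$ and $d_{n,i}=\|z_n-p\|^2-\|U_{n,i}z_n-p\|^2\ge0$. The identity $\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2$, applied to (1.1), yields

$$d_{n,i}\ge\lambda_id_{n,i+1}+\lambda_i(1-\lambda_i)\|e_{n,i}\|^2\quad(i\le n).\tag{3.8}$$

Since $d_{n,1}\le D_n\to0$, induction on $i$ gives $d_{n,i}\to0$ and $e_{n,i}\to0$ for each fixed $i$. Because $U_{n,i+1}z_n-z_n=\lambda_{i+1}e_{n,i+1}$ for $n>i$,

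$$\|T_iz_n-z_n\|\le\|e_{n,i}\|+\|e_{n,i+1}\|\to0.$$

Lemma 2.2 for $I-T_i$ gives $T_iw=w$. This proves (3.6).

Finally, fix $\varepsilon>0$ and suppose that $t_n>\varepsilon$ for infinitely many $n$. Along these indices, the definition of $t_n$ and (C1) force $D_n=O(\beta_n)=o(\delta_n)$. Pass to a subsequence with $x_n\rightharpoonup w$. Then $w\in\Omega$ by (3.6), and we reach the contradiction

$$\varepsilon\le\limsup t_n\le\frac{2\langle h,w-p\rangle}{1-k}\le0.\tag{3.9}$$

So $a_{n+1}-\varepsilon\le(1-\gamma_n)(a_n-\varepsilon)$ for all large $n$. Iterating and using $\sum\gamma_n=\infty$, we get $\limsup a_n\le\varepsilon$. Hence $x_n\to p$, and $u_n\to p$ by (3.3). □

The ratio condition holds automatically if $\liminf\delta_n>0$. It was used only in the last paragraph of the proof, and replacing that paragraph gives the exact result. When $\sum\delta_n=\infty$, let $N(n)$ be the least integer $N>n$ with $\delta_n+\cdots+\delta_{N-1}\ge1$.

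**Theorem 3.2.** *Fix $\alpha>0$ and parameter sequences satisfying* (C1)–(C3). *The sequences $\{x_n\}$ and $\{u_n\}$ in* (1.2) *converge strongly to $x^*$ for every choice of $H,C,F,A,f,\{T_i\},x_1$ as in Section 1 if and only if*

$$\sum_{n=1}^\infty\delta_n=\infty\qquad\text{and}\qquad\lim_{n\to\infty}\sum_{i=n}^{N(n)-1}\beta_i=0.\tag{3.10}$$

*Proof.* For necessity, take the data of Example 1.1 with $Ax=x/(2\alpha)$. Then $x^*=0$ and

$$x_{i+1}-x_i=\alpha_i\beta_i(1-x_i)-(1-\alpha_i)\delta_ix_i/(2\alpha).$$

By assumption, $s_n=\sup_{i\ge n}x_i\to0$. Summation gives

$$(1-s_n)\sum_{i=n}^{N-1}\alpha_i\beta_i\le s_n\Bigl(1+\frac1{2\alpha}\sum_{i=n}^{N-1}\delta_i\Bigr).$$

Letting $N\to\infty$ for a fixed $n$ with $s_n<1$ shows that $\sum\delta_i=\infty$. For $N=N(n)$ the sum on the right is at most $1+b$, so (3.10) follows from (C1).

For sufficiency, we keep the notation of the preceding proof and use (3.2)–(3.6). By (3.10), $\Gamma_n=\sum_{i=n}^{N(n)-1}\gamma_i\to0$. Let $K$ be the closed convex hull of $\{p,x_1,x_2,\ldots\}$, which is bounded and separable. By (3.3) and convexity, there is a constant $M>(\operatorname{diam}K)^2$ such that

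$$\|x_{i+1}-q\|^2\le\|x_i-q\|^2+M\gamma_i\quad\forall q\in\Omega\cap K,\ i\ge1.\tag{3.11}$$

From (3.2) and $\|z_i-u_i\|\le\delta_i\|Au_i\|$ we also have

$$\|x_{i+1}-w\|\le\|x_i-w\|+\beta_i\|f(x_i)-x_i\|+\delta_i\|Au_i\|\quad\forall w\in\Omega_0.\tag{3.12}$$

Fix $\varepsilon>0$, choose a sequence $\{q_l\}$ dense in $\Omega\cap K$, and set

$$c_n=a_n+\frac\varepsilon M\sum_{l=1}^\infty2^{-l}\|x_n-q_l\|^2.$$

The added term lies in $[0,\varepsilon]$ and grows by at most $\varepsilon\gamma_n$ at step $n$. Thus (3.5) gives

$$c_{n+1}-3\varepsilon\le(1-\gamma_n)(c_n-3\varepsilon)\quad\text{whenever }t_n\le\varepsilon.\tag{3.13}$$

We claim that there is $\kappa>0$ such that

$$c_{N(n)}\le c_n-\kappa\quad\text{for all large }n\text{ with }t_n>\varepsilon.\tag{3.14}$$

Otherwise there is a sequence of indices $n\to\infty$ along which $t_n>\varepsilon$ and $c_n-c_{N(n)}\le o(1)$. We work along this sequence. For $q\in\Omega\cap K$, put

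$$\Delta_n(q)=\|x_n-q\|^2-\|x_{N(n)}-q\|^2+M\Gamma_n.$$

These numbers are nonnegative by (3.11), and

$$\Delta_n(p)+\frac\varepsilon M\sum_l2^{-l}\Delta_n(q_l)=c_n-c_{N(n)}+(M+\varepsilon)\Gamma_n\le o(1).$$

The functions $\Delta_n$ have a common Lipschitz constant, so by density $\Delta_n(q)\to0$ for every $q\in\Omega\cap K$.

Summing (3.5) gives $\sum_{i=n}^{N(n)-1}(1-\alpha_i)D_i\le\Delta_n(p)+O(\Gamma_n)\to0$. For large $n$ we may therefore choose $\rho_n\in(0,1)$ with $\rho_n\to0$ and $\sum_{i=n}^{N(n)-1}D_i\le\rho_n^2$. Since $\sum_{i=n}^{N(n)-1}\delta_i\ge1$, some $m\in[n,N(n))$ satisfies $D_m\le\rho_n\delta_m$. For the first such $m=m(n)$,

$$\sum_{i=n}^{m-1}\delta_i\le\rho_n^{-1}\sum_{i=n}^{m-1}D_i\le\rho_n.$$

Pass to a subsequence with $x_n\rightharpoonup w$ and $x_m\rightharpoonup w'$. Since $D_n\to0$ and $D_m/\delta_m\to0$, (3.6) gives $w\in\Omega_0$ and $w'\in\Omega\cap K$. Summing (3.12) over $[n,m)$ and (3.11) over $[m,N(n))$, we obtain, respectively,

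$$\|x_m-w\|^2-\|x_n-w\|^2\le o(1),\qquad\|x_n-w'\|^2-\|x_m-w'\|^2\le\Delta_n(w')\to0.$$

The two left sides add up to $2\langle x_m-x_n,w'-w\rangle$, which tends to $2\|w'-w\|^2$. Hence $w=w'\in\Omega$, and we reach the contradiction (3.9). This proves (3.14).

Now put $n'=n+1$ if $t_n\le\varepsilon$, and $n'=N(n)$ otherwise. For all large $n$,

$$c_{n'}-3\varepsilon\le(c_n-3\varepsilon)\prod_{i=n}^{n'-1}(1-\gamma_i).$$

In the first case this is (3.13). In the second it follows from (3.14), because $\{c_n\}$ is bounded and the product lies in $[1-\Gamma_n,1]$. Iterating $n\mapsto n'$ from a large index gives $n_1<n_2<\cdots$ with $\limsup_jc_{n_j}\le3\varepsilon$, since $\sum\gamma_i=\infty$. For $n_j\le i<n_{j+1}$, (3.11) gives $a_i\le c_{n_j}+M\Gamma_{n_j}$. Thus $\limsup a_i\le3\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to p$, and $u_n\to p$ by (3.3). □

*Remark 3.3.* The sufficient condition in [11, (2.7)], applied to the ratio $\beta_n/\delta_n$, asks that $\sum_{\{n:\beta_n\ge\varepsilon\delta_n\}}\beta_n<\infty$ for every $\varepsilon>0$. Under (C2) and (C3) it implies (3.10), but the converse fails. Take $\beta_n=1/(n+1)$, with $\delta_n=bn^{-1/2}$ for even $n$ and $\delta_n=bn^{-2}$ for odd $n$. The odd indices violate the condition of [11], while $N(n)-n=O(\sqrt n)$ gives (3.10).

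As an application, we obtain a corrected form of [5, Theorem 3.2].

**Theorem 3.4.** *Let $H,C,F,f,\{T_i\}$ be as in Section 1. Let $S:C\to C$ be strictly pseudocontractive with constant $\sigma\in[0,1)$, that is,*

$$\|Sx-Sy\|^2\le\|x-y\|^2+\sigma\|(I-S)x-(I-S)y\|^2\quad\forall x,y\in C,$$

*and suppose that $\Omega'=\Omega_0\cap\mathrm{Fix}(S)\ne\emptyset$. Assume* (3.10) *and* (C1)–(C3) *with $2\alpha=1-\sigma$. Then the sequences $\{x_n\}$ and $\{u_n\}$ given by* (1.2) *with $z_n=(1-\delta_n)u_n+\delta_nSu_n$ converge strongly to the point $x^*=P_{\Omega'}f(x^*)$.*

*Proof.* Expanding the defining inequality shows that $A=I-S$ is $\frac{1-\sigma}2$-inverse-strongly monotone. Moreover, $\mathrm{VI}(A,C)=\mathrm{Fix}(P_C(I-A))=\mathrm{Fix}(S)$. Since $\delta_n<1$, the point $u_n-\delta_nAu_n=(1-\delta_n)u_n+\delta_nSu_n$ already lies in $C$. Theorem 3.2 therefore applies. □
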